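# A Short Proof of Test Power Convergence for Interpretable Model Drift Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed model can lose accuracy when its data change, and a drift detector should report both that this has happened and which features are involved. The TRIPODD test of Panda, Kancheti, Balasubramanian and Sinha does so with a statistic that is a maximum over feature subsets. Their main theorem says that the power of the test tends to one. They prove it for bounded losses by controlling the empirical risks of all subsets simultaneously. We give a one-paragraph proof that keeps a single subset and computes the expectation of a single cosine. It needs only finite risks, and it uses no union bound, concentration inequality or law of large numbers. The same reduction improves the original finite-sample bound and removes its dependence on the number of features.

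## 1 Introduction

A predictor trained on one distribution is often used long after that distribution has changed. The resulting change in its risk is called *model drift*. To trace a drift to individual features, Panda et al. [1] introduced TRIPODD. For a feature $k$ and a set of features $S$, the method measures how much the risk falls when $k$ is added to $S$. It compares this quantity on an old and a new window of data, and takes the largest discrepancy over all $S$.

The theoretical guarantee for the method is Theorem 4.3 of [1]: if feature $k$ has drifted, then its statistic exceeds any given threshold with probability tending to one. The proof there first shows that the empirical maximum is close to the population maximum. It compares the two maxima, splits their difference into four estimation errors, takes a union bound over these errors and another over all subsets, and applies Hoeffding's inequality. It then converts the resulting two-sided estimate into a bound on power.

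For power, it is enough to show that the maximum is not small, and one of its terms suffices for this. That term is the absolute value of a sum of independent variables with nonzero mean. We rescale the sum into an angle with mean $\pi$. A small statistic forces the cosine of this angle to be nonnegative, while a direct calculation shows that the expected cosine tends to $-1$. Table 1 compares the two arguments.

**Table 1.** Ingredients of the two proofs, for $d$ features.

| | Panda et al. [1] | This paper |
|---|---|---|
| Subsets examined | all $2^d$ | one |
| Convergence of the empirical maximum | proved first | not needed |
| Union bounds | two | none |
| Analytic input | Hoeffding's inequality | dominated convergence and $(1+a/n)^n\to e^a$ |
| Condition on the loss | bounded | finite risks |

Our contributions are as follows.

- We give a short, self-contained proof of the theorem. It covers unbounded losses, such as squared error and cross-entropy, and allows the threshold to grow linearly in the window size (Theorem 4.3).
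- We recover the finite-sample estimate in the proof of [1], with its prefactor $2^{d+3}$ removed and its exponent doubled (Proposition 4.4).
- For bounded losses, we deduce that the power also tends to one with the resampled thresholds that TRIPODD uses (Corollary 4.5).

The proof of the theorem does not depend on the last two results.

## 2 Related Work

**Maxima over Feature Subsets:** The test, the statistic and the fixed-threshold theorem are due to Panda et al. [1]. Theirs is the only published proof of the theorem that we know. Their statistic resembles the Marginal Contribution Feature Importance of Catav et al. [2], whose estimation is also analyzed through uniform convergence. Catav et al. point out that restricting the maximum to some of the subsets gives a lower bound on their score. Bounding a maximum below by one coordinate is a standard way to show that a test is consistent, and we claim no novelty for it.

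**Laws of Large Numbers:** After passing to one subset, one could finish by quoting Khinchin's weak law. Under a first moment assumption, that law is usually proved by truncation, or by characteristic functions together with Lévy's continuity theorem [3]. Pippenger [4] gives another elementary proof. We borrow the first-order expansion from the characteristic function proof, along with the classical idea of bounding an indicator by a trigonometric function. Here the sum only has to stay away from zero, so one frequency is enough and the continuity theorem is not needed.

**Resampled Thresholds:** Kim, Balakrishnan and Wasserman [5] control permutation thresholds through two moments. Kim and Schrab [6] give general conditions for the consistency of resampling tests. Corollary 4.5 is a routine application of this approach.

## 3 Background and Preliminaries

*Notations.* We follow [1]. An observation is $z=(\boldsymbol x,y)$ with $\boldsymbol x\in\mathbb R^d$, and $[d]=\{1,\dots,d\}$. For $S\subseteq[d]$, the vector $\boldsymbol x\odot S$ is obtained from $\boldsymbol x$ by setting the coordinates outside $S$ to zero. Given a model $h$, a loss $L$ and a distribution $p$, the subset-specific risk is

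$$\mathcal R_p^S(h)=\mathbb E_{(\boldsymbol x,y)\sim p}\big[L(h(\boldsymbol x\odot S),y)\big].$$

The corresponding average over a sample $D$ is $\widehat{\mathcal R}_D^S(h)$. We write $\mathrm i$ for the imaginary unit.

*Setting.* The old window $D_p=(Z_1,\dots,Z_n)$ is drawn from $p$, and the new window $D_q=(Z_{n+1},\dots,Z_{2n})$ is drawn from $q$. As in the proof in [1], the observations are independent and $h$ is fixed. For a model trained on separate data, this means that we condition on the training set. All subset-specific risks under $p$ and $q$ are assumed to exist and be finite, so that the hypotheses below are defined. Theorem 4.3 makes no further assumption.

*Two facts from calculus.* For real $u$, we have $|e^{\mathrm iu}-1|\le|u|$. For complex numbers $a_n\to a$, we have $(1+a_n/n)^n\to e^a$, since $n\log(1+a_n/n)=a_n+O(1/n)$.

## 4 Test Power: Methodology

We recall the test, describe the reduction to one subset, and then state the guarantees.

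### 4.1 Hypothesis Testing Framework

Fix a feature $k\in[d]$. For each $S\subseteq[d]$, let

$$\mu_S=\Big(\mathcal R_p^S(h)-\mathcal R_p^{S\cup\{k\}}(h)\Big)-\Big(\mathcal R_q^S(h)-\mathcal R_q^{S\cup\{k\}}(h)\Big).$$

Let $\widehat\mu_S$ be the same expression with the empirical risks on $D_p$ and $D_q$ in place of the true risks.

**Definition 4.1 (Hypothesis Test [1]).** The null hypothesis $\mathbf H_0$ for feature $k$ is that $\mu_S=0$ for every $S$. The alternative $\mathbf H_a$ is that $\mu_S\ne0$ for some $S$. Equivalently, $\mathbf H_a$ says that $d^k(h):=\max_S|\mu_S|$ is positive.

**Definition 4.2 (Test Statistic [1]).** The statistic for feature $k$ is

$$\widehat c_n^k(h)=n\max_{S\subseteq[d]}|\widehat\mu_S|.$$

### 4.2 Methodology

Choose a set $S$ with $|\mu_S|=d^k(h)$, and write $\mu=\mu_S$. This choice does not depend on the windows. Put

$$g_S(\boldsymbol x,y)=L(h(\boldsymbol x\odot S),y)-L\big(h(\boldsymbol x\odot(S\cup\{k\})),y\big),\qquad W_j=g_S(Z_j)-g_S(Z_{n+j}).$$

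The variables $W_1,\dots,W_n$ are independent. They have a common law that does not depend on $n$ and has finite mean $\mu$. Their sum is $n\widehat\mu_S$, so

$$\widehat c_n^k(h)\ \ge\ |W_1+\dots+W_n|. \tag{1}$$

This is the only property of the statistic needed for the theorem.

### 4.3 Guarantees of Test Statistic

The first assertion below is Theorem 4.3 of [1]. All proofs are in the Appendix.

**Theorem 4.3 (Convergence of Test Power).** *If $\mathbf H_a$ holds for feature $k$, then for every $t>0$,*

$$\lim_{n\to\infty}\mathbb P\big[\widehat c_n^k(h)>t\big]=1.$$

*More strongly, $\mathbb P\big[\widehat c_n^k(h)>n\,d^k(h)/2\big]\to1$.*

Stronger assumptions on the loss give rates of convergence.

**Proposition 4.4 (Finite Windows).** *Let $0<t<n\,d^k(h)$.*

*(a) If $W_1$ has finite variance $\sigma^2$, then*

$$\mathbb P\big[\widehat c_n^k(h)\le t\big]\le\frac{\sigma^2}{n\,(d^k(h)-t/n)^2}.$$

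*(b) If the loss takes values in an interval of length $B$, then*

$$\mathbb P\big[\widehat c_n^k(h)\le t\big]\le\exp\left(-\frac{n\,(d^k(h)-t/n)^2}{4B^2}\right).$$

TRIPODD obtains its threshold from the data. It pools the two windows, draws $K$ new pairs of windows of size $n$ from the pool, and uses an empirical quantile $T_n$ of the $K$ resulting statistics. We allow each pair to be drawn either by a uniformly random split of the pool or by uniform sampling with replacement.

**Corollary 4.5 (Resampled Threshold).** *If the loss is bounded, $K$ is fixed and $\mathbf H_a$ holds for feature $k$, then $\mathbb P[\widehat c_n^k(h)>T_n]\to1$.*

## 5 Discussion and Analysis

**Effect of the Loss.** The theorem in [1] is stated without a boundedness condition, which enters through a footnote to the proof. Our argument shows that the condition is unnecessary. When the loss is bounded, (1) and Chebyshev's inequality already give a complete proof of the theorem. This is Proposition 4.4(a).

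**Effect of the Number of Features.** For a loss with values in an interval of length $B$, the proof in [1] bounds the probability of missing the drift by

$$2^{d+3}\exp\left(-\frac{n\,(d^k(h)-t/n)^2}{8B^2}\right).$$

Proposition 4.4(b) is smaller for all parameter values. At a given threshold, adding subsets can only increase the statistic, so the bound need not grow with $d$. The number of features still matters when the threshold is chosen to control false alarms.

**Effect of the Threshold.** Exceeding a fixed threshold does not by itself distinguish $\mathbf H_a$ from $\mathbf H_0$. If $\mathbf H_0$ holds and $W_1$ has finite positive variance, then (1) and the central limit theorem also give $\mathbb P[\widehat c_n^k(h)>t]\to1$. In that case a threshold that controls false alarms must grow with $n$. This is why we record the second assertion of Theorem 4.3 and Corollary 4.5. These results concern power only, and we make no claim about the level of the resampling test.

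## 6 Conclusions

The power guarantee for TRIPODD follows from one subset of features and one value of a characteristic function. Uniform estimation of the subset-specific risks is not required. Omitting it shortens the proof, removes the boundedness assumption and improves the finite-sample bound. Like [1], we treat independent observations and a fixed model. Dependent streams and models that change with the window size would need additional assumptions.

## 7 Appendix

**Proof of Theorem 4.3.** Take $W_j$ and $\mu$ from Section 4.2. Under $\mathbf H_a$ we have $|\mu|=d^k(h)>0$, so we may set

$$\theta_n=\frac{\pi}{n\mu}(W_1+\dots+W_n),\qquad a_n=\mathbb E\Big[n\big(e^{\mathrm i\pi W_1/(n\mu)}-1\big)\Big].$$

The integrand defining $a_n$ tends to $\mathrm i\pi W_1/\mu$ and has modulus at most $\pi|W_1/\mu|$. Hence $a_n\to\mathrm i\pi$ by dominated convergence. If $\widehat c_n^k(h)\le n|\mu|/2$, then (1) gives $|\theta_n|\le\pi/2$, so the nonnegative variable $1+\cos\theta_n$ is at least $1$. By independence of the $W_j$,

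$$\mathbb P\Big[\widehat c_n^k(h)\le\frac{n|\mu|}{2}\Big]\ \le\ 1+\mathbb E\cos\theta_n\ =\ 1+\operatorname{Re}\Big(1+\frac{a_n}{n}\Big)^n\ \longrightarrow\ 1+e^{\mathrm i\pi}=0.$$

This is the second assertion. The first follows because $n|\mu|/2\ge t$ for all large $n$. ∎

**Proof of Proposition 4.4.** Replacing $g_S$ by $-g_S$ if necessary, assume that $\mu=d^k(h)$. Let $s=n\mu-t>0$. By (1), the event $\widehat c_n^k(h)\le t$ implies

$$\sum_{j=1}^n(W_j-\mu)\le-s.$$

In case (a), the sum has mean zero and variance $n\sigma^2$. Chebyshev's inequality bounds the probability by $n\sigma^2/s^2$, as claimed.

For (b), we use Hoeffding's inequality [7, Theorem 2]. If $V$ is a sum of independent variables lying in intervals of lengths $b_1,\dots,b_m$, then for $s>0$,

$$\mathbb P[V-\mathbb EV\le-s]\le\exp\Big(-2s^2\Big/\sum_{j=1}^m b_j^2\Big).$$

Here $V=\sum_jW_j$ is a sum of $2n$ independent terms $\pm g_S(Z_j)$, each in $[-B,B]$. Thus $\sum_j b_j^2=8nB^2$, and the bound is $\exp(-s^2/(4nB^2))$. ∎

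**Proof of Corollary 4.5.** Let the loss take values in an interval of length $B$. Condition on the pooled data, fix any $A\subseteq[d]$, and put $v_j=g_A(Z_j)\in[-B,B]$ for $j\in[2n]$. Let $U$ be the value of $n\widehat\mu_A$ on one resampled pair of windows. We show that $\mathbb EU^2\le4nB^2$.

With replacement, $U$ is a sum of $2n$ independent terms in $[-B,B]$ and has mean zero, so $\mathbb EU^2\le2nB^2$.

With a random split, $U=\sum_j\varepsilon_jv_j$ for a uniformly random sign vector satisfying $\sum_j\varepsilon_j=0$. This identity and symmetry give $\mathbb E[\varepsilon_j\varepsilon_l]=-1/(2n-1)$ for $j\ne l$. Therefore

$$\mathbb EU^2=\frac{2n\sum_jv_j^2-\big(\sum_jv_j\big)^2}{2n-1}\le4nB^2.$$

The threshold $T_n$ is at most the largest of $K2^d$ such variables $|U|$. Markov's inequality for $U^2$ and a union bound give, conditionally and hence unconditionally,

$$\mathbb P\Big[T_n>\frac{n\,d^k(h)}2\Big]\le\frac{2^{d+4}KB^2}{n\,d^k(h)^2}\longrightarrow0.$$

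Together with the second assertion of Theorem 4.3, this shows that $\widehat c_n^k(h)>n\,d^k(h)/2\ge T_n$ with probability tending to one. ∎
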